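\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rinf}{\mathbb{R}\cup\{+\infty\}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\suppp}{\operatorname{supp}^{+}}
\newcommand{\suppm}{\operatorname{supp}^{-}}
\newcommand{\Mnat}{M$^{\natural}$}
\newcommand{\SSQMn}{\mbox{\rm (SSQM$^{\natural}$)}}
\newcommand{\bx}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Sharp Proximity and Geodesic Bounds for\\ Quasi \Mnat-convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-strictly quasi \Mnat-convex functions are known to lack the proximity property, the geodesic property, and a part of the minimizer cut property of \Mnat-convex functions. We show that all three losses are controlled by one number, the substitution rate $\rho$, which measures how far a minimizer moves when one bound on a variable is relaxed by one. A local minimizer at scale $\alpha$ lies within L$_\infty$-distance $(1+\rho(\rho+1)(n-2))(\alpha-1)$ of a minimizer, and this distance is attained for all $n\ge3$, $\rho\ge1$, and $\alpha\ge2$. For a global optimum of the scaled problem the worst distance is only $\Theta(\rho n\alpha)$. With a simple tie-breaking rule, steepest descent follows an L$_1$-geodesic for every function in the class, and we determine its exact worst-case number of iterations.
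\end{abstract}

\section{Introduction}

This paper is concerned with the minimization of semi-strictly quasi \Mnat-convex functions \cite{FS05,MS23}, an ordinal relaxation of the \Mnat-convex functions of discrete convex analysis \cite{Mu03}. They appear in operations research \cite{CL21}. With the sign reversed, they appear in the theory of choice rules under the name of ordinally concave functions \cite{BIK25,FKY24,YHKY23}.

Let $N=\{1,\dots,n\}$, let $\chi_i$ be the $i$th unit vector, and put $\chi_0=0$. For $d\in\Z^n$, the sets of indices of its positive and negative components are denoted by $\suppp(d)$ and $\suppm(d)$, and $d(I)=\sum_{i\in I}d(i)$. A function $f:\Z^n\to\Rinf$, with effective domain $\dom f=\{x\mid f(x)<+\infty\}$, is \emph{semi-strictly quasi \Mnat-convex} if it satisfies the following axiom.
\begin{quote}
\SSQMn\ For all $x,y\in\dom f$ and $i\in\suppp(x-y)$ there is $j\in\suppm(x-y)\cup\{0\}$ such that $x'=x-\chi_i+\chi_j$ and $y'=y+\chi_i-\chi_j$ satisfy
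\[
f(x')<f(x),\quad\text{or}\quad f(y')<f(y),\quad\text{or}\quad (f(x'),f(y'))=(f(x),f(y)).
\]
\end{quote}

Algorithms for \Mnat-convex minimization rest on the minimizer cut property \cite{Sh98}, the geodesic property \cite{MiS21,Sh22}, and the proximity property \cite{MMS02}. These survive for semi-strictly quasi M-convex functions and their projections \cite{MS03,MS23}. Murota and Shioura \cite{MS23} showed that under \SSQMn\ alone the first holds only in part and the other two fail. In their counterexample to proximity, one unit of a variable displaces $k$ units of another, and the distance to the minimizer is $k$.

We ask whether such displacement is the only cause of the failures, and how much is lost when it is bounded. We measure it by an integer $\rho=\rho(f)\ge1$, the \emph{substitution rate}, which is finite whenever $\dom f$ is bounded and equals $1$ for \Mnat-convex functions. The answers are as follows.
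\begin{itemize}
\item The missing part of the minimizer cut property holds with a weight $\rho$ (Theorem~\ref{thm:cut}).
\item For every value of $\rho$, steepest descent follows an L$_1$-geodesic if ties are broken in favor of shorter steps (Theorem~\ref{thm:geo}). If a nearest minimizer is $p$ units up and $q$ units down from the initial vector, the worst-case number of iterations is exactly $p+q-\lceil\min\{p,q\}/\rho\rceil$ (Theorem~\ref{thm:iter}).
\item The proximity bound for local minimizers at scale $\alpha$ is exactly $(1+\rho(\rho+1)(n-2))(\alpha-1)$ for $n\ge3$ (Theorem~\ref{thm:local}). This is our main result. The bound is quadratic in $\rho$, whereas the bound for global optima of the scaled problem is linear in $\rho$ (Theorem~\ref{thm:global}).
\end{itemize}

The condition $\rho=1$ is a version, for upper and lower bounds, of size monotonicity or the law of aggregate demand \cite{AG03,HM05}. The relation of that law to ordinal exchange axioms is studied in \cite{MY15,YHKY23,BIK25}, and maximization algorithms for ordinally concave set functions are given in \cite{FKY24}. We find that $\rho=1$ restores the minimizer cut and geodesic properties in full, but not the classical proximity bound: the sharp factor is $2n-3$ instead of $n$. We return to this point in Section~\ref{sec:prj}.

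\section{Bounds on Minimization of Quasi \Mnat-convex Functions}
\label{sec:results}

Throughout the paper $f$ satisfies \SSQMn. Proofs are given in Section~\ref{sec:proofs}. The axiom and the bounds on $\rho$ for our examples are verified in the Appendix.

\subsection{Substitution Rate}

A \emph{box} is a set $[a,b]=\{z\in\Z^n\mid a\le z\le b\}$ with $a,b\in\Z^n$. We write $\bx xy$ for the smallest box containing $x$ and $y$. The restriction of $f$ to a box satisfies \SSQMn. A \emph{unit relaxation} of $[a,b]$ is a box $[a,b+\chi_i]$ or $[a-\chi_i,b]$ with $i\in N$.

The \emph{substitution rate} $\rho(f)$ is the least integer $r\ge1$ with the following property, or $+\infty$ if there is none.
\begin{quote}
If $x\in\dom f$ minimizes $f$ on a box $B$, and $B'$ is a unit relaxation of $B$, then some minimizer $y$ of $f$ on $B'$ satisfies $\|y-x\|_1\le1+r$.
\end{quote}

We write $x\to y$ if $x\in\dom f$ and $y$ is the unique minimizer of $f$ on $\bx xy$. A pair $(x,y)$ with $x\to y$ is a \emph{trade} if
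\[
y-x=\pm(\chi_i-v)\quad\text{for some $i\in N$ and $v\ge0$ with $v(i)=0$},
\]
and $x$ minimizes $f$ on $\{z\in\bx xy\mid z(i)=x(i)\}$. The \emph{size} of the trade is $v(N)$.

\begin{proposition}\label{prop:trade}
For an integer $r\ge1$, we have $\rho(f)\le r$ if and only if every trade has size at most $r$.
\end{proposition}

Suppose that $\arg\min f\ne\emptyset$. For $x\in\dom f$, let $\mu(x)$ be the L$_1$-distance from $x$ to $\arg\min f$, and let $M(x)$ be the set of minimizers at this distance. With $\|d\|_+=\sum_i\max\{d(i),0\}$ and $\|d\|_-=\|{-d}\|_+$, put
\[
p(x)=\min_{y\in\arg\min f}\|y-x\|_+,\qquad q(x)=\min_{y\in\arg\min f}\|y-x\|_-.
\]

\begin{proposition}\label{prop:pq}
Every $y\in M(x)$ attains both minima. In particular, $\mu(x)=p(x)+q(x)$.
\end{proposition}

For $x\in\dom f\setminus\arg\min f$, a \emph{steepest pair} at $x$ is a pair $(i,j)$ of elements of $N\cup\{0\}$ minimizing $f(x-\chi_i+\chi_j)$. This minimum is less than $f(x)$ \cite[Theorem~2.3]{MS23}; see also Lemma~\ref{lem:basic}~(ii).

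In the examples we put $J=N\setminus\{n\}$ and specify $f$ through
\[
F(t,v)=f(-v,t)\qquad(t\in\Z,\ v\in\Z^J).
\]
We denote $\dom F$ by $S$.

\subsection{Minimizer Cut Property}

Let $(i,0)$ be a steepest pair at $x$. An \Mnat-convex function has a minimizer $x^*$ with $x^*(i)\le x(i)-1$ and $x^*(N)\le x(N)-1$. Under \SSQMn, the first inequality can still be achieved but the second cannot \cite[Section~2.2]{MS23}. The second inequality reads $\|x^*-x\|_+\le\|x^*-x\|_--1$, and in this form it extends to every finite rate.

\begin{theorem}\label{thm:cut}
Suppose that $\arg\min f\neq\emptyset$ and $\rho=\rho(f)<+\infty$, and let $x\in\dom f$.

\noindent{\rm(i)} If $f(x+\chi_j)\ge f(x)$ for all $j\in N$, then $p(x)\le\rho\,q(x)$.

\noindent{\rm(ii)} If $(i,0)$ is a steepest pair at $x$, then some $x^*\in M(x)$ satisfies
\[
x^*(i)\le x(i)-1,\qquad \|x^*-x\|_+\le\rho\,(\|x^*-x\|_--1).
\]
The symmetric statements, with increases and decreases exchanged, also hold.
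\end{theorem}

\subsection{Geodesic Property}

The steepest descent algorithm replaces $x$ by $x-\chi_i+\chi_j$, for a steepest pair $(i,j)$, until $x$ is a minimizer. For an \Mnat-convex function each iteration reduces
\[
\widetilde\mu(x)=\min_{y\in\arg\min f}\bigl(\|y-x\|_1+|y(N)-x(N)|\bigr)
\]
by two. This fails under \SSQMn, and the corresponding statement for $\mu$ fails even for \Mnat-convex functions \cite[Section~2.3]{MS23}. Note that $\widetilde\mu=2\max\{p,q\}$ by Proposition~\ref{prop:pq}.

The failure for $\mu$ is caused only by ties. Call a steepest pair $(i,j)$ \emph{reduced} if $i=0$, or $j=0$, or
\[
f(x-\chi_i+\chi_j)<\min\{f(x-\chi_i),\,f(x+\chi_j)\}.
\]
A reduced pair is obtained by preferring steps that change only one coordinate.

\begin{theorem}\label{thm:geo}
Suppose that $\arg\min f\ne\emptyset$. Let $(i,j)$ be a steepest pair at $x$, and put $x'=x-\chi_i+\chi_j$.

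\noindent{\rm(i)} If $(i,j)$ is reduced, then
\[
\mu(x')=\mu(x)-\|x'-x\|_1,\qquad M(x')=\{y\in M(x)\mid x'\in\bx xy\}.
\]
{\rm(ii)} In all cases $\mu(x')\le\mu(x)-1$.

\noindent{\rm(iii)} If $\rho(f)=1$, then $\widetilde\mu(x')=\widetilde\mu(x)-2$, whether or not $(i,j)$ is reduced.
\end{theorem}

\begin{corollary}
If $\arg\min f\ne\emptyset$, then steepest descent from $x_0\in\dom f$ stops after at most $\mu(x_0)$ iterations, under any tie-breaking rule. If $\rho(f)=1$, it stops after exactly $\widetilde\mu(x_0)/2$ iterations.
\end{corollary}

In comparison, \cite{MS23} states finite termination for this algorithm, and a bound $O(nL)$ for a modified algorithm, where $L$ is the L$_\infty$-diameter of $\dom f$. The next theorem interpolates between $\max\{p,q\}$ and $p+q$.

\begin{theorem}\label{thm:iter}
Suppose that $\arg\min f\ne\emptyset$ and $\rho(f)\le r$ for an integer $r$. Let $x_0\in\dom f$, $p=p(x_0)$, and $q=q(x_0)$. Steepest descent from $x_0$ with reduced pairs stops after at most
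\[
p+q-\left\lceil\frac{\min\{p,q\}}{r}\right\rceil
\]
iterations. This bound is attained for all integers $r\ge1$ and $p,q\ge0$.
\end{theorem}

\begin{example}\label{ex:iter}
This example attains the bound. By symmetry we may assume $p\le q$. Let $n=2$, $c=\lceil p/r\rceil$, and $\ell=p+q-c$. Take a path $\gamma_0=(0,0),\gamma_1,\dots,\gamma_\ell=(p,q)$ that begins with $q-c$ steps $(0,1)$ and continues with $c$ blocks, each consisting of one step $(1,1)$ followed by at most $r-1$ steps $(1,0)$. On $S=[0,p]\times[0,q]$ define
\[
F(t,v)=t+v-3\kappa(t,v),\qquad \kappa(t,v)=\max\{k\mid\gamma_k\le(t,v)\}.
\]
Then $f$ satisfies \SSQMn\ and $\rho(f)\le r$. The values $F(\gamma_k)$ strictly decrease, and $F(z)>F(\gamma_{\kappa(z)})$ for every $z$ off the path. Since $\gamma_{k+2}\not\le\gamma_k+(1,1)$, the unique steepest step from $\gamma_k$ leads to $\gamma_{k+1}$. Hence $\ell$ iterations are needed to reach the unique minimizer $(p,q)$ from the origin.\qed
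\end{example}

\subsection{Proximity Property}

Let $\alpha\ge2$ be an integer. We call $x\in\dom f$ an \emph{$\alpha$-local minimizer} if
\[
f(x)\le f(x+\alpha(\chi_i-\chi_j))\qquad(i,j\in N\cup\{0\}).
\]
If $f$ is \Mnat-convex, some minimizer $x^*$ then satisfies $\|x^*-x\|_\infty\le n(\alpha-1)$ and $|x^*(N)-x(N)|\le n(\alpha-1)$ \cite{MMS02}. Under \SSQMn\ there is no bound in terms of $n$ and $\alpha$ \cite[Section~2.4]{MS23}. The substitution rate supplies one.

\begin{theorem}\label{thm:local}
Let $n\ge3$ and $\rho=\rho(f)<+\infty$, and let $x$ be an $\alpha$-local minimizer. Then $f$ has a minimizer, and every $x^*\in M(x)$ satisfies
\begin{align}
\|x^*-x\|_\infty&\le\bigl(1+\rho(\rho+1)(n-2)\bigr)(\alpha-1),\label{eq:local}\\
\|x^*-x\|_\pm&\le n(\alpha-1)+\rho\,\|x^*-x\|_\mp.\label{eq:sum}
\end{align}
The bound \eqref{eq:local} is attained for all $n\ge3$, $\rho\ge1$, and $\alpha\ge2$.
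\end{theorem}

The quadratic term comes from feedback. An increase of one variable by less than $\alpha$ can push each other variable down by about $\rho\alpha$, and each of these units can push the first variable up by $\rho$.

\begin{example}\label{ex:local}
This example attains \eqref{eq:local}. Let $n\ge3$ and $r\ge1$, and put
\[
\beta=\alpha-1,\qquad \Lambda=(r+1)\beta,\qquad \psi(s)=\beta+r(s-\Lambda),\qquad T=\psi((n-1)\Lambda).
\]
Thus $T=(1+r(r+1)(n-2))(\alpha-1)$. Let $U(v)$ be $\beta-1$, $\beta$, or $T$, according as $v$ has no, exactly one, or at least two nonzero components. Define
\begin{align*}
S&=\{(t,v)\mid v\in[0,\Lambda]^J,\ \ 0\le t\le U(v),\ \ v(J)\le\beta+rt\},\\
F(t,v)&=(r+1)\sum_{j\in J}(\Lambda-v(j))^2+|t-\psi(v(J))|\qquad((t,v)\in S).
\end{align*}
Then $f$ satisfies \SSQMn\ and $\rho(f)\le r$. The origin is an $\alpha$-local minimizer, because $S$ is contained in the nonnegative orthant and contains none of $(\alpha,0)$, $(0,\alpha\chi_j)$, $(\alpha,\alpha\chi_j)$. The unique minimizer is $(T,(\Lambda,\dots,\Lambda))$. As the bound \eqref{eq:local} strictly increases with $\rho$, it follows that $\rho(f)=r$ and that equality holds.\qed
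\end{example}

The quadratic term disappears if $x$ is optimal on the whole scaled lattice.

\begin{theorem}\label{thm:global}
Let $n\ge2$ and $\rho=\rho(f)<+\infty$, and suppose that $x\in\dom f$ minimizes $f$ on $x+\alpha\Z^n$. Then $f$ has a minimizer, and every $x^*\in M(x)$ satisfies
\[
\|x^*-x\|_\infty\le2\rho(n-1)(\alpha-1).
\]
\end{theorem}

\begin{example}\label{ex:global}
This example shows that Theorem~\ref{thm:global} is tight within a factor of two. With $\beta=\alpha-1$ and $r\ge1$, let
\[
S=\{(t,v)\mid v\in[0,\beta]^J,\ 0\le t\le\beta+rv(J)\},\qquad F(t,v)=-t-v(J).
\]
Then $f$ satisfies \SSQMn\ and $\rho(f)=r$. The origin is the only point of $S$ in $\alpha\Z^n$, and the unique minimizer has $t=(1+r(n-1))(\alpha-1)$.\qed
\end{example}

\section{Proofs}
\label{sec:proofs}

The function $z\mapsto f(-z)$ satisfies \SSQMn\ and has the same substitution rate as $f$. Arguments by symmetry refer to this reflection. We often use the following observation. If $x\in B\cap\dom f$, where $B$ is a box or $\Z^n$, and $y$ is a minimizer of $f$ on $B$ nearest to $x$, then $x\to y$. Here and below, ``nearest'' refers to the L$_1$-norm.

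\subsection{Exchange Lemmas}

\begin{lemma}\label{lem:basic}
Suppose that $x\to y$.

\noindent{\rm(i)} We have $z\to y$ for every $z\in\bx xy\cap\dom f$.

\noindent{\rm(ii)} For each $i\in\suppp(y-x)$ there is $j\in\suppm(y-x)\cup\{0\}$ with $f(x+\chi_i-\chi_j)<f(x)$. For each $j\in\suppm(y-x)$ there is $i\in\suppp(y-x)\cup\{0\}$ with the same inequality.

\noindent{\rm(iii)} If $y\ge x$ or $y\le x$, then $f(z)<f(x)$ for all $z\in\bx xy\setminus\{x\}$.

\noindent{\rm(iv)} If $y-x=a\chi_i-b\chi_j$ with distinct $i,j\in N$, then $f(x+k(\chi_i-\chi_j))<f(x)$ for $1\le k\le\min\{a,b\}$.

\noindent{\rm(v)} If $w\in\bx xy$ agrees with $y$ on one of the sets $\suppp(y-x)$ and $\suppm(y-x)$, then every minimizer of $f$ on $\bx xw$ agrees with $w$ on the other set.
\end{lemma}

\begin{proof}
Part (i) follows from $\bx zy\subseteq\bx xy$. For (ii), apply \SSQMn\ to $y,x,i$. The vector $y-\chi_i+\chi_j$ lies in $\bx xy\setminus\{y\}$, so its value exceeds $f(y)$. The only remaining alternative is $f(x+\chi_i-\chi_j)<f(x)$. The second claim is symmetric. For (iii), walk from $x$ to $z$ by unit steps and use (i) and (ii) at each step.

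For (iv) it suffices, by (i), to treat $k=1$. If the claim fails, (ii) shows that $x+\chi_i$ and $x-\chi_j$ both have values less than $f(x)$. Apply \SSQMn\ to these two vectors and $i$. The partner of $i$ must be $0$, and since $f(x)>f(x+\chi_i)$ we obtain $f(x+\chi_i-\chi_j)<f(x-\chi_j)<f(x)$, a contradiction.

For (v), assume by symmetry that $w$ agrees with $y$ on $\suppm(y-x)$. Let $z$ minimize $f$ on $\bx xw$. If $z(i)<w(i)$, then (ii) for $z\to y$ gives a better vector $z+\chi_i-\chi_j$, and this vector lies in $\bx xw$. Hence $z(i)=w(i)$ for all $i\in\suppp(y-x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trade}]
For a trade $(x,y)$, the box $\bx xy$ is a unit relaxation of $\{z\in\bx xy\mid z(i)=x(i)\}$. So the size is at most $\rho(f)$.

Conversely, let $x\in\dom f$ minimize $f$ on $B=[a,b]$. By symmetry consider $B'=[a,b+\chi_i]$. Let $y$ be a minimizer on $B'$ nearest to $x$, and suppose $y\ne x$. Then $x\to y$ and $y(i)=b(i)+1$. For each $k\in\suppp(y-x)$, Lemma~\ref{lem:basic}~(ii) gives a vector $x+\chi_k-\chi_j\in B'$ better than $x$. It is not in $B$, so $k=i$ and $x(i)=b(i)$. Hence $(x,y)$ is a trade of size $\|y-x\|_1-1$.
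\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pq}]
Suppose that a minimizer $z$ has $\|z-x\|_+<\|y-x\|_+$, and take such a $z$ nearest to $y$. There is $i$ with $y(i)>\max\{x(i),z(i)\}$. By \SSQMn, there is $j\in\suppm(y-z)\cup\{0\}$ such that $y-\chi_i+\chi_j$ and $z'=z+\chi_i-\chi_j$ are both minimizers. The former is not in $\bx xy$, so $j\ne0$ and $y(j)\ge x(j)$. Thus $z(j)>x(j)$, and $\|z'-x\|_+\le\|z-x\|_+$. Since $z'$ is nearer to $y$ than $z$ is, this is a contradiction. The claim for $q$ is symmetric.
\end{proof}

All upper bounds involving $\rho$ come from the next lemma, which splits a long move into trades.

\begin{lemma}\label{lem:key}
Let $\rho=\rho(f)<+\infty$ and $x\to y$. If $f(x+\chi_i)\ge f(x)$ for all $i\in\suppp(y-x)$, then $\|y-x\|_+\le\rho\|y-x\|_-$. If $f(x-\chi_j)\ge f(x)$ for all $j\in\suppm(y-x)$, then $\|y-x\|_-\le\rho\|y-x\|_+$.
\end{lemma}

\begin{proof}
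We prove the first claim by induction on $\|y-x\|_-$. Let $B=\{z\in\bx xy\mid z\ge x\}$. The vector $x$ minimizes $f$ on $B$. Otherwise Lemma~\ref{lem:basic}~(iii), applied to a nearest minimizer on $B$, would contradict the hypothesis. In particular, $y=x$ if $\|y-x\|_-=0$.

Now take $j\in\suppm(y-x)$. By Lemma~\ref{lem:basic}~(ii), the box $B-\chi_j\subseteq\bx xy$ contains a vector better than $x$. Let $x'$ be a componentwise minimal minimizer of $f$ on $B-\chi_j$. We have $\bx x{x'}\subseteq B\cup[x-\chi_j,x']$, so $x\to x'$ and $(x,x')$ is a trade. Therefore $\|x'-x\|_+\le\rho$. Moreover $x'\to y$, and $x'$ satisfies the hypothesis because $x'+\chi_i\in B-\chi_j$ for $i\in\suppp(y-x')$. By induction,
\[
\|y-x\|_+=\|x'-x\|_++\|y-x'\|_+\le\rho+\rho(\|y-x\|_--1).\qedhere
\]
\end{proof}

\subsection{Minimizer Cut and Geodesic Properties}

The first proof adapts the exchange argument of \cite{MiS21} and \cite[Appendix]{MS23}. The new point is that a reduced pair excludes the partner $0$.

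\begin{proof}[Proof of Theorem~\ref{thm:geo} (i)]
Choose $y\in M(x)$ nearest to $x'$. Suppose that $j\ne0$ and $y(j)<x'(j)$. Apply \SSQMn\ to $x',y,j$. Neither strict inequality can hold, so there is $k\in\suppp(y-x')\cup\{0\}$ with
\begin{equation}\label{eq:tie}
f(x-\chi_i+\chi_k)=f(x'),\qquad y'=y+\chi_j-\chi_k\in\arg\min f.
\end{equation}
We have $k\ne i$, since $f(x')<f(x)$. This gives $k\ne0$ if $i=0$. If $i\ne0$, then $k\ne0$ because the pair is reduced. Thus $y(k)>x'(k)=x(k)$. It follows that $\|y'-x\|_1\le\|y-x\|_1$ and $\|y'-x'\|_1=\|y-x'\|_1-2$, contrary to the choice of $y$.

Hence $y(j)\ge x'(j)$ if $j\ne0$, and symmetrically $y(i)\le x'(i)$ if $i\ne0$. So $x'\in\bx xy$ and $\mu(x')\le\mu(x)-\|x'-x\|_1$. On the other hand, every minimizer $z$ satisfies
\[
\|z-x'\|_1\ge\|z-x\|_1-\|x'-x\|_1\ge\mu(x)-\|x'-x\|_1,
\]
with equality throughout exactly when $x'\in\bx xz$ and $z\in M(x)$.
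\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
For (i), apply Lemma~\ref{lem:key} to $y\in M(x)$ and use Proposition~\ref{prop:pq}. For (ii), put $x'=x-\chi_i$ and take $x^*\in M(x')$. By Theorem~\ref{thm:geo}~(i), we have $x^*\in M(x)$ and $x^*(i)\le x(i)-1$. Hence $\|x^*-x\|_+=p(x')$ and $\|x^*-x\|_-=q(x')+1$. Since $(i,0)$ is steepest, (i) applies to $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo} (ii) and (iii)]
First let $(i,j)$ be reduced. By part (i) and Proposition~\ref{prop:pq}, the value $p$ drops by one if $j\ne0$ and is unchanged otherwise. The same holds for $q$ and $i$. This proves (ii). Suppose that $\rho(f)=1$. Theorem~\ref{thm:cut}~(ii) gives $p(x)<q(x)$ if $j=0$, and $q(x)<p(x)$ if $i=0$. So $\max\{p,q\}$ drops by one in every case.

If $(i,j)$ is not reduced, we may assume by symmetry that $x''=x-\chi_i$ has $f(x'')=f(x')$. Then $(i,0)$ is a reduced steepest pair. We claim that $p(x')\le p(x'')$ and $q(x')\le q(x'')$. Take $y\in M(x'')$. If $y(j)\ge x'(j)$, then $y$ itself proves the claim. Otherwise \SSQMn\ gives $k$ and $y'$ as in \eqref{eq:tie}. We have $y'-x'=(y-x'')-\chi_k$ with $k\in\suppp(y-x'')\cup\{0\}$, so $y'$ proves the claim. Both statements now follow from the reduced case, as $\max\{p,q\}$ cannot drop by more than one in a step.
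\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Let $x_0,\dots,x_\ell$ be the iterates. By Theorem~\ref{thm:geo}~(i), the sequence is monotone in each coordinate and $x_\ell\in M(x_0)$.

We claim that $x_s\to x_t$ for $s\le t$. The steps from $x_s$ to $x_t$ are also reduced steepest steps for the restriction of $f$ to $\bx{x_s}{x_t}$. By Theorem~\ref{thm:geo}~(i), every minimizer of this restriction is at distance at least $\|x_t-x_s\|_1$ from $x_s$. So $x_t$ is the only one.

Let $c$ be the number of steps that change two coordinates; then $\ell=p+q-c$. Call the other steps pure. By symmetry, assume that the first pure step, if there is one, is a decrease. Deleting the pure decreases splits the sequence into blocks $x_s,\dots,x_t$. Each block satisfies
\[
\|x_t-x_s\|_+\le r\|x_t-x_s\|_-.
\]
For the block beginning at $x_0$, this holds because it has no pure step. For any other block, $x_s$ is reached by a steepest pure decrease, so $f(x_s+\chi_k)\ge f(x_s)$ for all $k$ and Lemma~\ref{lem:key} applies. Summing over the blocks gives $p\le rc$, which proves the bound. Example~\ref{ex:iter} attains it.
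\end{proof}

\subsection{Proximity Property}

Let $x$ be an $\alpha$-local minimizer and put $\beta=\alpha-1$. This covers the hypotheses of both Theorems~\ref{thm:local} and~\ref{thm:global}. We prove their bounds for every $y$ with $x\to y$. This suffices. Indeed, there are then finitely many such $y$, and for each $z\in\dom f$ one of them minimizes $f$ on $\bx xz$. So $f$ has a minimizer, and $x\to x^*$ for all $x^*\in M(x)$.

To bound $\|y-x\|_\infty$, it is enough by symmetry to bound $D=y(i)-x(i)$ for a fixed $i\in\suppp(y-x)$. Let $w$ be obtained from $y$ by resetting the coordinates in $\suppp(y-x)\setminus\{i\}$ to those of $x$. By Lemma~\ref{lem:basic}~(v), a minimizer on $\bx xw$ nearest to $x$ has $i$th coordinate $y(i)$. Replacing $y$ by this minimizer, we may assume that
\[
y=x+D\chi_i-\lambda,\qquad\lambda\ge0,\quad\lambda(i)=0.
\]
For $0\le v\le\lambda$, let $y_v$ be a minimizer of $f$ on $\bx x{x+D\chi_i-v}$ nearest to $x$. Then $x\to y_v$. By Lemma~\ref{lem:basic}~(v) again,
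\[
y_v=x+h(v)\chi_i-v
\]
for an integer $h(v)\in[0,D]$. Note that $h(\lambda)=D$.

\begin{lemma}\label{lem:h}
{\rm(i)} $D\le h(v)+\rho\,(\lambda(N)-v(N))$ for $0\le v\le\lambda$.

\noindent{\rm(ii)} $h(0)\le\beta$.

\noindent{\rm(iii)} If $\lambda(j)\ge\alpha$, then $h(\lambda(j)\chi_j)\le\beta$.

\noindent{\rm(iv)} $\lambda(j)\le(\rho+1)\beta$ for all $j\in N$.
\end{lemma}

\begin{proof}
We have $y_v\to y$, and $f(y_v+\chi_i)\ge f(y_v)$ if $h(v)<D$. So (i) follows from Lemma~\ref{lem:key}. If (ii) failed, Lemma~\ref{lem:basic}~(iii) would give $f(x+\alpha\chi_i)<f(x)$. If (iii) failed, Lemma~\ref{lem:basic}~(iv) would give $f(x+\alpha(\chi_i-\chi_j))<f(x)$.

For (iv), we may assume $\lambda(j)\ge\alpha$. Put $v=\lambda(j)\chi_j$, and let $z=x-b\chi_j$ be the minimizer on $\bx x{x-v}$ nearest to $x$. As in (ii), $b\le\beta$. We have $z\to y_v$, and $f(z-\chi_j)\ge f(z)$ if $b<\lambda(j)$. The second claim of Lemma~\ref{lem:key} and (iii) give $\lambda(j)-b\le\rho h(v)\le\rho\beta$.
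\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If $\lambda(j)\le\beta$ for all $j$, then Lemma~\ref{lem:h}~(i) and (ii), with $v=0$, give
\begin{equation}\label{eq:small}
D\le(1+\rho(n-1))\beta.
\end{equation}
This implies \eqref{eq:local}, because $n-1\le(\rho+1)(n-2)$ for $n\ge3$. If $\lambda(j)\ge\alpha$ for some $j$, we take $v=\lambda(j)\chi_j$ and obtain from Lemma~\ref{lem:h}~(i), (iii), and (iv)
\[
D\le\beta+\rho\sum_{k\in N\setminus\{i,j\}}\lambda(k)\le\beta+\rho(n-2)(\rho+1)\beta.
\]
This proves \eqref{eq:local}. Example~\ref{ex:local} attains it.

For \eqref{eq:sum}, let $y$ again be any vector with $x\to y$. Let $u$ be a minimizer on $\{z\in\bx xy\mid z\ge x\}$ nearest to $x$. Lemma~\ref{lem:basic}~(iii) gives $\|u-x\|_\infty\le\beta$. Lemma~\ref{lem:key} for $u\to y$ gives $\|y-u\|_+\le\rho\|y-x\|_-$. Hence $\|y-x\|_+\le n\beta+\rho\|y-x\|_-$. The other sign is symmetric.
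\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $v$ be obtained by rounding each component of $\lambda$ down to a multiple of $\alpha$. If $v=0$, then \eqref{eq:small} holds and implies the bound. Assume $v\ne0$.

Starting from $x$, apply the second claim of Lemma~\ref{lem:basic}~(ii) repeatedly with target $y$, using each $j$ exactly $v(j)$ times. Each step lowers $f$, lowers coordinate $j$ by one, and raises coordinate $i$ by at most one. We reach a vector $z=x+t\chi_i-v$ with $0\le t\le v(N)$ and $f(z)<f(x)$.

Suppose that $h(v)\ge v(N)$. Then $z\to y_v$ and $z\le x+v(N)\chi_i-v\le y_v$. By Lemma~\ref{lem:basic}~(iii),
\[
f(x+v(N)\chi_i-v)\le f(z)<f(x).
\]
This is impossible, since $v(N)\chi_i-v\in\alpha\Z^n$. Hence $h(v)<v(N)$, and Lemma~\ref{lem:h}~(i) and (iv) give
\begin{align*}
D&\le\lambda(N)+(\rho-1)(\lambda(N)-v(N))\\
&\le(n-1)(\rho+1)\beta+(\rho-1)(n-1)\beta=2\rho(n-1)\beta.\qedhere
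\end{align*}
\end{proof}

\section{Concluding Remarks}

\subsection{Remarks on Substitution Rate}

The constant in Theorem~\ref{thm:cut}~(i) characterizes $\rho(f)$. Suppose that this statement and its symmetric form hold with an integer $r\ge1$ for all restrictions of $f$ to boxes. Applying them to $\bx xy$ for each trade $(x,y)$ gives $\rho(f)\le r$.

The condition $\rho(f)\le r$ is also local. Let $(x,x+\chi_i-v)$ be a trade and let $0\le v'\le v$, $v'\ne0$. By Lemma~\ref{lem:basic}~(v), every minimizer on $\bx x{x+\chi_i-v'}$ agrees with $x-v'$ outside coordinate $i$. Thus $x$ is not such a minimizer, and so neither is $x-v'$. Hence $(x,x+\chi_i-v')$ is a trade. It follows that $\rho(f)\le r$ if and only if there is no trade of size exactly $r+1$. This can be checked on boxes of L$_1$-diameter $r+2$.

We have not determined the exact constant in Theorem~\ref{thm:global}. It lies between $1+\rho(n-1)$ and $2\rho(n-1)$.

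\subsection{Connection with the Projected Exchange Axiom}
\label{sec:prj}

The projections of semi-strictly quasi M-convex functions are described by an axiom (SSQ\Mnat-EXC-PRJ) with three parts \cite[Section~4.2]{MS23}. Part (i) follows from \SSQMn. Part (ii) requires that $j\neq0$ can be chosen in \SSQMn\ when $x(N)\le y(N)$. Part (iii) requires, for $x,y\in\dom f$ with $x(N)<y(N)$, that the conclusion of \SSQMn\ holds with $i=0$ and some $j\in\suppm(x-y)$. It is shown in \cite{MS23} that the full axiom gives all three properties in their \Mnat-convex form, and it is noted that the counterexamples there violate (iii).

Part (iii) implies $\rho(f)=1$. This is the analogue of the fact that size-restricted concavity yields the law of aggregate demand \cite{YHKY23,BIK25}. Indeed, a trade with $y=x-\chi_i+v$ and $v(N)\ge2$ has $x(N)<y(N)$, while $f(x+\chi_j)\ge f(x)$ and $f(y-\chi_j)>f(y)$ for all $j\in\suppm(x-y)$. The other sign is symmetric. Therefore, by Theorems~\ref{thm:cut} and~\ref{thm:geo}, \SSQMn\ and part (iii) already give the full minimizer cut and geodesic properties.

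They do not give the classical proximity bound. The function of Example~\ref{ex:local} with $r=1$ satisfies part (iii), as checked in Section~\ref{sec:verify-local}. Its distance $(2n-3)(\alpha-1)$ exceeds $n(\alpha-1)$ for $n\ge4$. So part (ii) is needed for exactly one of the three properties.

\appendix
\section{Appendix}

\subsection{Exchanges and Trades in the Coordinates of the Examples}

For $z=(t,v)$ and $z'=(t',v')$ in $S$, call a direction $d$ \emph{good} if $F(z+d)<F(z)$, or $F(z'-d)<F(z')$, or both hold with equality. Then \SSQMn\ consists of the following two conditions.
\begin{itemize}
\item[(A)] If $t<t'$, then $(1,0)$ is good, or $(1,\chi_j)$ is good for some $j$ with $v(j)<v'(j)$.
\item[(B)] If $v(j)<v'(j)$, then $(0,\chi_j)$ is good, or $t<t'$ and $(1,\chi_j)$ is good, or $(0,\chi_j-\chi_k)$ is good for some $k$ with $v(k)>v'(k)$.
\end{itemize}
The two points of a trade can be labeled $z^-=(t,v)$ and $z^+$ so that one of the following holds.
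\begin{itemize}
\item[(T1)] $z^+=(t+1,v+w)$ with $w\ge0$. The size is $w(J)$.
\item[(T2)] $z^+=(t+s,v+\chi_j-w)$ with $s\ge0$, $w\ge0$, $w(j)=0$. The size is $s+w(J)$.
\end{itemize}
The distinguished coordinate, $t$ in (T1) and $v(j)$ in (T2), splits $\bx{z^-}{z^+}$ into two faces. Each of $z^-$ and $z^+$ minimizes $F$ on its own face. We use this through the following observation.
\begin{quote}
$(*)$ Suppose that each $F(\cdot,v)$ is finite on an interval containing a point $\tau(v)$, and there strictly decreases up to $\tau(v)$ and strictly increases afterwards. If $\tau(v+\chi_j)\le\tau(v)+r$ always holds, then every trade (T2) with $w=0$ has size at most $r$.
\end{quote}
Indeed, if $s\ge1$, minimality on the two faces gives $t\ge\tau(v)$ and $t+s\le\tau(v+\chi_j)$.

\subsection{Verification of Example~\ref{ex:iter}}

Let $a(t)$ be the last $k$ for which $\gamma_k$ has first coordinate $t$. Define $b(v)$ in the same way for the second coordinate. Both functions are strictly increasing, and $\kappa(t,v)=\min\{a(t),b(v)\}$.

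If $t<t'$ and $v<v'$, then $F(t+1,v+1)<F(t,v)$. Let $t<t'$ and $v\ge v'$. If $a(t)<b(v)$, then $F(t+1,v)<F(t,v)$. Otherwise $b(v')\le b(v)\le a(t)\le a(t'-1)$, so $F(t'-1,v')<F(t',v')$. This proves (A). Exchanging the two coordinates in the argument proves (B).

Observation $(*)$ applies with $\tau(v)$ the first coordinate of $\gamma_{b(v)}$, whose increments are at most $r$. For trades (T1) the same argument applies with the second coordinate of $\gamma_{a(t)}$, whose increments are at most $1$. Hence $\rho(f)\le r$.

\subsection{Verification of Example~\ref{ex:local}}
\label{sec:verify-local}

Call $(t,v)\in S$ \emph{tight} if $v(J)=\beta+rt$. We use two facts.
\begin{itemize}
\item[(E1)] A move by $(0,\chi_j)$ or $(1,\chi_j)$, $j\in J$, within $S$ lowers $F$. The first term of $F$ drops by at least $r+1$, and the second changes by at most $r$.
\item[(E2)] If $(t,v)\in S$ is not tight and $v(j)<\Lambda$, then $(t,v+\chi_j)\in S$, because $U$ is nondecreasing.
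\end{itemize}

\paragraph{Condition (A).}
Let $t<t'$. Suppose first that $v'\le v$. Then $t+1\le U(v')\le U(v)$ and $v'(J)\le v(J)\le\beta+r(t'-1)$, so $(t+1,v)$ and $(t'-1,v')$ are in $S$. If $t<\psi(v(J))$, the former is better than $z$. Otherwise $t'>\psi(v'(J))$, and the latter is better than $z'$.

Suppose next that $v(j)<v'(j)$ for some $j$, and choose such a $j$ with $v(j)=0$ if possible. If $v(j)=0$, then $U(v+\chi_j)\ge\min\{U(v)+1,T\}\ge t+1$. If no such choice exists, then $\supp v'\subseteq\supp v$, and $U(v+\chi_j)\ge U(v')\ge t+1$. In both cases $(t+1,v+\chi_j)\in S$, and (E1) applies.

\paragraph{Condition (B).}
Let $v(j)<v'(j)$. By (E1) and (E2), we may assume that $z$ is tight.

Suppose that $t<t'$. If $v+\chi_j$ has at least two nonzero components, then $U(v+\chi_j)=T\ge t+1$. Otherwise $\beta+rt=v(j)<\Lambda$, so $t+1\le\beta=U(v+\chi_j)$. Thus $(t+1,v+\chi_j)\in S$, and (E1) applies.

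Suppose that $t\ge t'$. Then $v'(J)\le v(J)$, so $v(k)>v'(k)$ for some $k$. Take $d=(0,\chi_j-\chi_k)$. The moves to $z+d$ and $z'-d$ leave the second term of $F$ unchanged. They change the first term by
\[
\delta=2(r+1)(v(j)-v(k)+1),\qquad\delta'=2(r+1)(v'(k)-v'(j)+1),
\]
and $\delta+\delta'\le0$. A move with nonpositive change transfers a unit from a component to a strictly smaller one. It does not reduce the number of nonzero components, so it stays in $S$. Either one of $\delta,\delta'$ is negative or both are zero. Hence $d$ is good.

\paragraph{Substitution rate.}
In a trade (T1) with $w\ne0$, the point $z^-$ is tight by (E1) and (E2). Since $z^+\in S$, we get $w(J)\le r$. In a trade (T2) with $w\ne0$, the point $z^+$ is tight for the same reason. Then
\[
\beta+r(t+s)=v(J)+1-w(J)\le\beta+rt+1-w(J),
\]
so $s=0$ and the size is $1$. For (T2) with $w=0$, we apply $(*)$ with
\[
\tau(v)=\max\bigl\{0,\ \lceil(v(J)-\beta)/r\rceil,\ \psi(v(J))\bigr\}.
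\]
Its increments are at most $r$. Also $\tau(0)=0$, $\tau(v)\le\beta$ if $v(J)\le\Lambda$, and $\tau(v)\le T$ on $[0,\Lambda]^J$. So $\tau(v)\le U(v)$ and $(\tau(v),v)\in S$. Hence $\rho(f)\le r$.

\paragraph{Part (iii) for $r=1$.}
Suppose that $t-v(J)<t'-v'(J)$. Then $z'$ is not tight. If $v'(k)<v(k)$ for some $k$, then $(t',v'+\chi_k)$ is better than $z'$. Otherwise $t'>t\ge0$. Since $t'>v'(J)-\beta=\psi(v'(J))$, the point $(t'-1,v')$ is in $S$ and is better than $z'$. In the original coordinates, both moves decrease a component in which $z'$ exceeds $z$, as part (iii) requires.

\subsection{Verification of Example~\ref{ex:global}}

If $v(j)<\beta$, the move $(0,\chi_j)$ stays in $S$ and lowers $F$. This proves (B) and excludes all trades with $w\ne0$. For (A), let $t<t'$. If $(t+1,v)\in S$, it is better than $z$. Otherwise $v(J)<v'(J)$, and $(t+1,v+\chi_j)$ is in $S$ and better than $z$ for any $j$ with $v(j)<v'(j)$. Observation $(*)$ with $\tau(v)=\beta+rv(J)$ gives $\rho(f)\le r$. The points $(\beta,0)$ and $(\beta+r,\chi_1)$ form a trade of size $r$.

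\end{document}
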